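# SEM Revisited: a Full-Transaction Approach to the Privacy of the Sequence Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of the *PrivSuper* paper by Wang et al. states that the sequence exponential mechanism (SEM) is ε-differentially private when neighboring databases differ by adding or removing one transaction. SEM answers any number of adaptively chosen selection queries against one hidden noisy threshold, and returns a non-dummy item at most Ω times. Existing arguments for mechanisms of this kind treat addition and removal separately.**

**This paper proves the same theorem, with the same noise and the same ε, from one estimate. SEM cannot detect the addition of a transaction that contains every item. Removing a transaction therefore has the same effect as filling it with all items, so the elementary bound for increasing supports covers both directions. The proof takes three short paragraphs and uses no earlier privacy theorem.**

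## I. INTRODUCTION

Differential privacy [2] limits the influence of one record on the output of an algorithm, usually by charging every access to the data against a privacy budget. *PrivSuper* [1], an algorithm for top-$k$ frequent itemset mining, avoids many of these charges through its *sequence exponential mechanism* (SEM). Each invocation of SEM either extends an itemset by one item or returns a dummy item $\perp$, and only extensions are charged. Theorem 1 of [1] establishes that this accounting is sound. Arguments of this type are delicate, and several published ones have been wrong [4].

Privacy requires two inequalities between a database $D$ and its neighbor $D\cup\{t\}$, and there are two established ways to obtain them. One proves them separately, shifting the noisy threshold for one inequality but not for the other [1], [4]. The other proves only the easy inequality, and then modifies the mechanism by subsampling to obtain the second [6].

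This paper shows that, for SEM, the easy inequality already implies the other one. Let $I$ be the transaction that contains all items. Supports only increase along the chain
$$D\;\longrightarrow\;D\cup\{t\}\;\longrightarrow\;D\cup\{I\},$$
and SEM has the same output distribution at both ends. Applying the easy bound to the two arrows gives the two inequalities.

Section II reviews the definitions and earlier proofs. Section III outlines the argument, and Section IV states SEM and gives the complete proof. Section V covers two details of how *PrivSuper* uses SEM. Section VI compares the proofs, and Section VII concludes.

## II. BACKGROUND

### A. Differential Privacy

Let $I$ be a finite, public set of items. A *transaction* is a subset of $I$, and a database is a finite multiset of transactions.

*Definition 1 (Neighboring Databases):* Two databases are neighbors if they are $D$ and $D\cup\{t\}$, in either order, for some transaction $t$.

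*Definition 2 (ε-Differential Privacy [2]):* An algorithm $\mathcal A$ is $\varepsilon$-differentially private if $\Pr[\mathcal A(D_1)\in O]\le e^{\varepsilon}\Pr[\mathcal A(D_2)\in O]$ for all neighbors $D_1,D_2$ and all events $O$.

Laplace noise of scale $1/a$ has density $\frac a2 e^{-a|x|}$. The *exponential mechanism* (EM) [3] with parameter $a$ selects each candidate with probability proportional to $\exp(a\cdot\text{score})$. As in the proof in [1], there is no factor $1/2$ in this exponent. We use only these two formulas.

### B. Threshold Mechanisms under Differential Privacy

The *support* $\theta_s$ of a nonempty itemset $s\subseteq I$ is the number of transactions that contain $s$. The *threshold* $\tau$ is the $k$-th largest support among all such itemsets. Both depend on the database.

**Objectives.** We want the full guarantee of [1]: pure differential privacy in both directions, with a data-dependent threshold, adaptive invocations, and no limit on the number of dummy outputs.

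**Earlier proofs.** The only proof of this guarantee that we know is that of Wang et al. [1]. It is modeled on the analysis of the sparse vector technique (SVT) [5]. The closest SVT result is that of Lyu et al. [4, Theorem 5] for monotonic queries with binary answers, and its proof has two cases. Both proofs shift the noisy threshold by one, and our proof relies on the same symmetry.

**State of the art.** The shortest related argument that we know is due to Ghazi et al. [6, Theorem 4.3], for the repeated EM of Gupta et al. [7]. They observe that when scores increase, the normalizing sums can be discarded, so only the scores of the selected outputs matter. Our estimate is their calculation with one additional Laplace factor. By itself, it gives only a one-sided guarantee, a notion studied in [8], [9].

**Other work.** McKenna and Sheldon [10, Proposition 2] combine shift invariance with monotonicity to reduce the privacy of a single selection to one family of inequalities. Our use of invariance is in the same spirit. What we add to these ideas is the third database, which turns the one-sided bound for a whole adaptive run into a two-sided one without changing the mechanism.

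## III. PROOF FRAMEWORK

Table I lists the three databases of the proof. Each row exceeds the previous one by at most 1 in every entry, and never falls below it. The last row exceeds the first by exactly 1 in every entry.

TABLE I: Supports and thresholds, in terms of their values on $D$

| Database | Support of $s\subseteq t$ | Support of $s\not\subseteq t$ | Threshold |
|---|---|---|---|
| $D$ | $\theta_s$ | $\theta_s$ | $\tau$ |
| $D\cup\{t\}$ | $\theta_s+1$ | $\theta_s$ | $\tau$ or $\tau+1$ |
| $D\cup\{I\}$ | $\theta_s+1$ | $\theta_s+1$ | $\tau+1$ |

The last column follows from the other two, because the $k$-th largest entry of a list is nondecreasing in each entry and rises by 1 when all entries do. We will show that moving down one row makes no output more than $e^\varepsilon$ times likelier, and that moving down two rows changes no output probability.

## IV. SEQUENCE EXPONENTIAL MECHANISM

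Algorithm 1 restates Algorithms 3 and 4 of [1]. Its parameters are $\varepsilon_{init},\varepsilon_{SEM}>0$ and a positive integer $\Omega$. Put $\varepsilon^*=\varepsilon_{SEM}/\Omega$ and $\varepsilon=\varepsilon_{init}+\varepsilon_{SEM}$.

> **Algorithm 1:** SEM
>
> *Initialization.* Let $\tilde\tau$ be $\tau$ plus Laplace noise of scale $1/\varepsilon_{init}$. Keep $\tilde\tau$ secret.
>
> *Invocation $i$,* given an itemset $s_i$ (possibly empty) and a set of items $F_i$:
> 1. If $\Omega$ non-dummy items have already been returned, return $\perp$.
> 2. Give each $\alpha\in F_i$ the score $\theta_{s_i\cup\{\alpha\}}$, and give $\perp$ the score $\tilde\tau$.
> 3. Return the element of $F_i\cup\{\perp\}$ selected by EM with parameter $\varepsilon^*$.

The caller chooses $s_i$, $F_i$ and when to stop from public information and the earlier outputs. If it uses coins of its own, we fix them and average at the end. It suffices to compare the probabilities of finite output sequences. (For a caller that may never stop, the inequalities extend from finite prefixes to all events by the monotone class theorem.)

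*Theorem 1 (Correctness of SEM [1]):* For every such caller, the sequence of outputs of Algorithm 1 is $\varepsilon$-differentially private with respect to adding or removing one transaction.

*Proof:* Fix a possible output sequence $o_1,\dots,o_n$, which determines every $s_i$ and $F_i$. Ignore the invocations that end at Step 1, since they return $\perp$ on every database. Let $h\le\Omega$ be the number of non-dummy outputs, and put $\rho=\exp(\varepsilon_{init}+h\varepsilon^*)\le e^\varepsilon$. Write $f_i(\alpha)=\theta_{s_i\cup\{\alpha\}}$ for $\alpha\in F_i$, and $f_i(\perp)=x$. Conditioning on $\tilde\tau=x$, the probability of the sequence on database $D$ is
$$
P(D)=\int_{-\infty}^{\infty}\frac{\varepsilon_{init}}{2}\,e^{-\varepsilon_{init}|x-\tau|}\;\prod_i\frac{e^{\varepsilon^* f_i(o_i)}}{\sum_{\alpha\in F_i\cup\{\perp\}}e^{\varepsilon^* f_i(\alpha)}}\;dx .
$$

Let $t$ be any transaction. Passing from $D$ to $D\cup\{t\}$, or from $D\cup\{t\}$ to $D\cup\{I\}$, raises every support, and hence $\tau$, by an amount in $[0,1]$. For each fixed $x$, the Laplace density then grows by a factor of at most $e^{\varepsilon_{init}}$, and no denominator decreases. Only the $h$ numerators with $o_i\ne\perp$ can change, each by a factor of at most $e^{\varepsilon^*}$. Therefore
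$$
P(D\cup\{t\})\le\rho\,P(D)\qquad\text{and}\qquad P(D\cup\{I\})\le\rho\,P(D\cup\{t\}). \tag{1}
$$

Passing from $D$ to $D\cup\{I\}$ raises every support, and hence $\tau$, by exactly 1. For the same draw of the Laplace noise, every score, including $\tilde\tau$, thus rises by 1, which leaves the probabilities of EM unchanged. Hence $P(D\cup\{I\})=P(D)$, and since $\rho\le e^\varepsilon$, (1) gives both inequalities required by Definition 2. ∎

## V. SEM INSIDE PRIVSUPER

The same proof covers two details of the way *PrivSuper* calls SEM. We make no claim about its other components.

### A. Truncated Transactions

*PrivSuper* computes $\tau$ before it truncates long transactions, but computes the scores afterwards. Moreover, $I$ itself would usually be truncated. Neither fact affects the argument.

*Corollary 1:* Theorem 1 holds when $\theta_s$ and $\tau$ are any real-valued functions of the database, provided that adding a transaction raises each of them by an amount in $[0,1]$.

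*Proof:* SEM reads the database only through these numbers. In the proof of Theorem 1, replace $D\cup\{I\}$ by the input whose numbers are $\theta_s(D)+1$ and $\tau(D)+1$. ∎

For a fixed length limit, fix the coins that truncate each transaction, using the same coins for the transactions common to both databases. The hypothesis of Corollary 1 then holds, and averaging over the coins preserves the guarantee. The corollary also covers a public constant threshold.

### B. Unspent Budget

Wang et al. suggest adding the unspent budget $\varepsilon_r=(\Omega-h)\varepsilon^*$ to the budget $\varepsilon_3$ of the next step. Since $\varepsilon_r$ depends on the output, this needs the output-specific factor $\rho$ in (1). Such accounting is already known for SVT [11].

*Corollary 2:* Assume that the caller always stops. After output $o$, run a mechanism $\mathcal B_o$ that uses fresh randomness and is $(\varepsilon_3+\varepsilon_r)$-differentially private. Then the combined output is $(\varepsilon+\varepsilon_3)$-differentially private.

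*Proof:* Between neighbors, the probability of seeing $o$ and then any given event of $\mathcal B_o$ changes by a factor of at most $\rho\,e^{\varepsilon_3+\varepsilon_r}=e^{\varepsilon+\varepsilon_3}$. Sum over $o$. ∎

## VI. COMPARISON WITH EARLIER PROOFS

### A. The Original Proof

The proof in [1] forms a ratio of two integrals and splits each product into a dummy part and a non-dummy part. It bounds each part by its own chain of inequalities, comparing the threshold value $x$ on one database with $x+1$ on the other. It then adds a shifted bound for the Laplace density and recombines the three bounds. This establishes one direction, and the other is left to the reader.

Section IV compares a single integrand at the same $x$, and obtains both directions. The shift by one survives only in the exact identity $P(D\cup\{I\})=P(D)$, so no inequality has to keep track of it.

### B. The Sparse Vector Proof

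The two cases in [4, Theorem 5] can be merged in the same way. Take a public threshold $T$ with Laplace noise of scale $1/\varepsilon_{init}$, and monotonic queries of sensitivity 1 with Laplace noise of scale $1/\varepsilon^*$. Report whether each noisy answer reaches the noisy threshold, and stop after $\Omega$ positive reports.

Name the two neighbors so that their answer vectors satisfy $q\le q'\le q+1$, and consider the inputs $(q,T)$, $(q',T)$ and $(q+1,T+1)$. Fix the value of the noisy threshold. Each step multiplies its density by at most $e^{\varepsilon_{init}}$, makes no negative report likelier, and multiplies the probability of each positive report by at most $e^{\varepsilon^*}$. The first and third inputs have the same output distribution, so $\varepsilon$-differential privacy follows as in Section IV.

## VII. CONCLUSION

This paper reproves the privacy theorem for SEM, under addition or removal of a transaction, with its original parameters. Increasing each support by at most one multiplies the probability of any output by at most $e^\varepsilon$. Since SEM cannot detect a full transaction, removal is equivalent to such an increase and needs no separate argument.
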